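# Counting Temporal Motifs in Sparse Streams with Polylogarithmic Memory: Edge Order, Qubits and Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known one-pass algorithms for counting temporal motifs use, in the worst case, memory polynomial in $m_\delta$, the number of edges in a time window, even when they are given predictions. We ask when polylogarithmic memory suffices, classically or with qubits.

We answer this for every connected motif, on streams that have bounded temporal degree and a count linear in their length. Call a motif edge a *source* if it is the first edge at both its endpoints, and a *sink* if it is the last at both. With $b$ sources, the optimal classical memory is $\tilde\Theta(m_\delta^{1-1/b})$. Polylogarithmically many qubits suffice if and only if $b\le2$ and every sink can be reached from every source by a time-respecting chain. All other motifs need $\Omega(m_\delta^{1/3})$ qubits. In the same regime, a connected static pattern admits an exponential quantum advantage exactly when it has matching number two and no induced matching of two edges.

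For temporal triangles, predictions remove the degree bound. With the temporal min-degree predictor, $\tilde O((\kappa m/T)^2)$ qubits estimate the count $T$ on streams of $m$ edges whose windows have degeneracy $\kappa$ and bounded edge multiplicity. Without either the predictor or the qubits, polynomial memory is necessary already for $\kappa=2$ and $T=\Theta(m)$.

## 1 Introduction

A *temporal graph* records who interacted with whom, and when. A *temporal motif* [1] is a small pattern whose edges must occur in a prescribed order within time $\delta$. Large temporal graphs arrive as chronological streams. Storing the current window of $m_\delta$ edges gives exact motif counts, and the question is how much less memory an estimate needs.

Venturin, Sarpe and Vandin [2] introduced STEP, which estimates temporal triangle counts by storing the edges flagged by a predictor and sampling the others. They proposed the *temporal min-degree* as a practical predictor, and left other motifs, such as butterflies, to future work. For static graphs, Kallaugher [3] showed that quantum memory lowers the cost of triangle counting by a polynomial factor. These results leave open which motifs can be counted in polylogarithmic memory, and what edge order, predictions and qubits each contribute.

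**Main contributions.** We introduce TWIN, a quantum algorithm that grows two halves of a motif instance separately and joins them by interference. We then show that, on bounded-degree streams, TWIN and plain sampling cover every motif that admits polylogarithmic memory.

1. We classify all connected temporal motifs on streams of bounded temporal degree and linear count (Theorem 6). The three possible outcomes are shown in Table 1. Every motif with at most four vertices, and so every butterfly, needs only polylogarithmically many qubits. The lower bounds hold even with a perfect ranking predictor that flags up to $m_\delta$ edges.
2. We identify an obstacle specific to quantum algorithms (Theorem 5). If only one half of an instance can reach a sink, that half cannot forget where it has been, and interference fails. We prove that no algorithm avoids this obstacle.
3. We deduce the corresponding classification of static patterns in insertion-only streams (Corollary 1).
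4. We allow unbounded degrees and heavy edges for temporal triangles, given the min-degree predictor. For bounded degeneracy and linear count, the memory is polylogarithmic (Theorem 3). Neither the predictor nor the qubits achieve this alone (Theorem 7).

We do not determine the exact quantum exponent of the hard motifs.

| Order of the edges | Sources | Bits | Qubits |
|---|---|---|---|
| $v_1v_2,\ v_2v_3,\ v_3v_4,\ v_4v_5$ | 1 | $\tilde O(1)$ | $\tilde O(1)$ |
| $v_1v_2,\ v_2v_3,\ v_4v_5,\ v_3v_4$ | 2 | $\tilde\Theta(m_\delta^{1/2})$ | $\tilde O(1)$ |
| $v_2v_3,\ v_1v_2,\ v_4v_5,\ v_3v_4$ | 2 | $\tilde\Theta(m_\delta^{1/2})$ | $\Omega(m_\delta^{1/3})$ |

*Table 1: Memory needed for three orderings of one path, on streams of bounded temporal degree and linear count.*

## 2 Preliminaries

**Definition 1.** A *temporal graph* is a set of directed edges $(x,y,t)$, where $x\ne y$ are nodes and the timestamps $t$ are distinct nonnegative integers.

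**Definition 2** ([1]). A *temporal motif* $M$ is a sequence of $k\ge2$ directed edges, numbered $1,\dots,k$, on $r$ vertices. It has no loops, may repeat edges, and is connected when directions are ignored. An *instance* of $M$ is a sequence of temporal edges $e_1,\dots,e_k$, with timestamps $t_1<\dots<t_k\le t_1+\delta$, that is the image of $M$ under an injective map from vertices to nodes. The *count* $T$ is the number of instances.

**Definition 3.** A *link* of $M$ is a triple $(i,j,v)$ such that $i<j$ are consecutive among the edges containing the vertex $v$. It *starts* at $i$ and *ends* at $j$. Edge $j$ is *reachable* from $i$ if $j=i$ or a chain of links leads from $i$ to $j$. A *source* is an edge at which no link ends, and a *sink* is one at which no link starts. We write $b$ for the number of sources. The motif is *confluent* if $b\le2$ and every sink is reachable from every source.

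Sources are pairwise vertex-disjoint, and every edge is reachable from some source. An edge is reachable from each earlier edge that shares a vertex with it. Since $M$ is connected, no edge is both a source and a sink.

A *window* is an interval $[t,t+\delta]$. We use the following upper bounds, each valid in every window, with directions ignored:

- $m_\delta$ bounds the number of edges;
- $\Delta$, the *temporal degree*, bounds the number of edges at a node;
- $\mu$, the *multiplicity*, bounds the number of edges between two nodes;
- $\kappa$ bounds the degeneracy, counting parallel edges, so we may take $\mu\le\kappa$.

The stream has at most $m$ edges, where $m\ge m_\delta$. For edges $e,f$ at a node $x$, we write $\mathrm{gap}_x(e,f)$ for the number of edges at $x$ strictly between them in time. Node names and the numbers $t+\delta+1$ fit in $L$ bits, and $m\le2^L$. Constants may depend on $M$, and $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

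**Streaming model.** Edges arrive once, in chronological order. A classical algorithm keeps $S$ bits. A quantum algorithm keeps $S$ qubits, which include its classical bits. On each edge it applies a quantum channel that may depend on the edge and on its prediction. We measure only memory.

**Predictors.** We use the two predictors of [2]. The *ranking predictor* flags the $K$ edges that lie in the most instances; we break ties by arrival time. The *min-degree weight* $w(e)$ of $e=(x,y,t)$ is the smaller of the numbers of edges at $x$ and at $y$ during $[t-\delta,t+\delta]$. A *min-degree predictor* supplies with each edge an integer $\hat w(e)$ satisfying $w(e)\le\hat w(e)\le m$.

**Computational problem.** The algorithm knows $\delta$ and the bounds above.

**Problem 1.** Given $\varepsilon\in(0,1)$ and a positive $T_0\le T$, output a value in $(1\pm\varepsilon)T$ with probability at least $2/3$.

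## 3 TWIN algorithm

We give an overview of TWIN (Temporal counting WIth iNterference), describe and analyze it, and then add the min-degree predictor. All proofs are in Appendix A.

### 3.1 Overview

A classical algorithm can sample an edge and then follow the later edges that touch it. It finds an instance when it happens to sample all $b$ sources. For $b=2$ this takes a birthday collision.

A quantum algorithm can instead follow all candidates for both sources in superposition, and test at the end whether two of them have met. We use the following form of the pair sketch of Kallaugher, Parekh and Voronova [4].

A *token process* has two sides. Each side has $J$ tokens, which start in distinct *blank* states. States are strings of $O(L)$ bits, and some are designated *complete*. On each edge, the process applies to each side a partial injection on states. This injection must be defined on all occupied states, and may depend only on the edge, its prediction and $O(L)$ bits of classical memory.

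**Lemma 1.** Let $C$ be the number of complete states occupied on both sides at the end of a token process. With $O(L)$ qubits one can output $X\in\{-1,0,1\}$ with $\mathbb E X=C/J$.

Two halves of an instance must end in the same state, so each must forget the nodes that only it has seen. Injectivity lets a token forget a node while that node appears in the current edge. The token must, however, keep some evidence that it has just moved. We keep this evidence in a link that starts at the matched edge. At a sink there is no such link, so the token records the timestamp. Confluence ensures that the other half records it too.

### 3.2 Algorithm description

Let $M$ be confluent with $b=2$. Let $A$ be the set of edges reachable from edge 1, and $B$ the set reachable from the other source. These are the two sides. Together they contain all edges, and each contains every sink.

*Colors.* As in color coding [5], we color the nodes uniformly and $r$-wise independently with $q$ colors, where $q\in[r,2r)$ is a power of two. We identify $r$ of the colors with the vertices of $M$. An instance is *colorful* if the image of every vertex $v$ has color $v$.

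*Comparisons.* The *crossing comparisons* are the inequalities $t_i<t_{i+1}$ for which neither side contains both edges, together with $t_k<t_1+\delta+1$. Each compares a number held by side $A$ with a number held by side $B$. In the last one, $A$ holds $t_1+\delta+1$ and $B$ holds $t_k$.

For $L$-bit integers, $x<y$ holds if and only if there is a *level* $\ell$ such that bit $\ell$ of $x$ is 0, bit $\ell$ of $y$ is 1, and all higher bits agree. This level is unique. Given $\ell$, each side tests its own bit and records the higher bits, which we call the *prefix*.

*Shapes.* A *shape* assigns a gap $g\in\{0,\dots,\Delta-1\}$ to each link and a level to each crossing comparison. An instance has exactly one shape: the gap of $(i,j,v)$ is $\mathrm{gap}_x(e_i,e_j)$, where $x$ is the image of $v$. Let $Z$ be $q^r$ times the number of shapes, so that $Z=O(\Delta^{2k}L^k)$.

*States.* A token matches the motif edges of its side in increasing order. A link is *open* for it when its start has been matched and its end has not. An active token stores:

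- the number of the last motif edge matched;
- for each open link $(i,j,v)$, a node of color $v$ and a counter;
- a *record*, holding the timestamps of the sinks matched so far and the prefixes computed so far.

A stream edge *touches* an open link if it contains the link's node. A touched link is *due* if its counter equals its gap.

An attempt to match motif edge $j$ to a stream edge $e$ succeeds if three conditions hold:

1. the tail and head of $e$ have the colors of the tail and head of $j$;
2. the open links touched by $e$ are exactly the open links ending at $j$, and all of them are due;
3. this side's bit tests for $j$ pass.

On success, the token deletes the open links ending at $j$ and extends its record. It opens the links starting at $j$, each with counter 0 and the appropriate endpoint of $e$. On failure, it enters a *dead* state consisting of the current timestamp and its old state.

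After matching edge $k$ the token is complete, and its state is just its record. Complete records have the same fields on both sides. Dead and complete tokens never change.

> **Algorithm 1: TWIN (one run)**
>
> 1. Draw a coloring and a uniformly random shape. Create $m$ blank tokens on each side.
> 2. On the $i$-th edge $e$, do the following simultaneously on each side:
>    - the $i$-th blank attempts to match the source to $e$;
>    - every active token with a due link attempts to match its next edge to $e$;
>    - every other active token increments the counters of its touched links.
> 3. Obtain $X$ from Lemma 1 and return $mZX$.

### 3.3 Analysis

**Unbiasedness.** The main point to check is that forgetting nodes does not destroy injectivity.

**Lemma 2.** Algorithm 1 is a token process, and its output has expectation $T$.

Averaging independent runs gives the following bound.

**Theorem 1.** Let $M$ be confluent with $b=2$. For any $T_0>0$, one pass and $\tilde O\big(1+\Delta^{4k}(m/\varepsilon T_0)^2\big)$ qubits suffice to estimate $T$ within $\pm\varepsilon T_0$ with probability $2/3$.

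**Classical sampling.** For comparison, sampling the sources handles every motif.

**Theorem 2.** Let $\Delta$ be constant. For every motif and any $T_0>0$, one pass and $\tilde O\big(1+m_\delta/(\varepsilon^2T_0)^{1/b}\big)$ bits suffice to estimate $T$ within $\pm\varepsilon\max\{T,T_0\}$ with probability $2/3$.

**Embedding predictions.** Suppose a predictor flags $K$ edges, including every edge of every instance. Running TWIN on the flagged edges replaces $m$ by $K$ in Theorem 1, and only those edges need to obey the degree bound. The ranking predictor has this property whenever $K\ge kT$. The memory then depends on the ratio $K/T$, however rare the motif is, and the flagged edges are never stored.

### 3.4 Triangles and the min-degree predictor

A temporal triangle has one source, so sampling counts it cheaply when degrees are bounded. A node of high degree changes this, because two edges at such a node behave like two sources. The min-degree predictor tells TWIN how many tokens to give each edge.

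**Theorem 3.** Let $M$ be any of the eight temporal triangles. Given a min-degree predictor and a bound $W\ge\sum_e\hat w(e)$, Problem 1 can be solved with
$$\tilde O\big(\mu^4\varepsilon^{-3}(W/T_0)^2\big)$$
qubits. If $\hat w\le\gamma w$, one can take $W=6\gamma\kappa m$.

The theorem assumes nothing about degrees, or about the number of triangles through an edge or a node. For constant $\mu,\gamma,\varepsilon$ the bound is $\tilde O((\kappa m/T_0)^2)$.

## 4 Lower bounds and classification

We address three questions.

**Q1.** Is sampling optimal among classical algorithms?

**Q2.** Is confluence necessary for quantum algorithms?

**Q3.** Does Theorem 3 need both the predictor and the qubits?

Throughout this section, $\varepsilon$ is a sufficiently small constant depending on $M$. The *bounded regime* is Problem 1 with $T_0=m/\lambda$, for arbitrary constants $\Delta\ge k$ and $\lambda\ge k+1$. All hard streams have $m=\Theta(m_\delta)$ and $L=O(\log m_\delta)$.

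### 4.1 Classical algorithms

**Theorem 4.** In the bounded regime, classical algorithms need $\Omega(m_\delta^{1-1/b})$ bits. This holds even with the ranking predictor, for any $K\le m_\delta$.

### 4.2 Quantum algorithms

**Theorem 5.** In the bounded regime, quantum algorithms need $\Omega(m_\delta^{1-2/b})$ qubits. If $b=2$ and $M$ is not confluent, they need $\Omega(m_\delta^{1/3})$ qubits. Both bounds hold even with the ranking predictor, for any $K\le m_\delta$.

For the second bound, we expand the purified state of an arbitrary algorithm according to which edges of a planted instance it has read. Reading an edge that touches no previously read edge costs a factor of order $\sqrt{S/m_\delta}$ in amplitude. We then show that two terms interfere significantly only if both have read an endpoint of the missed sink. That forces a third such factor.

Theorems 1, 2, 4 and 5 together give the main result.

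**Theorem 6.** In the bounded regime, the following hold for every temporal motif.

1. The optimal classical memory is $\tilde\Theta(m_\delta^{1-1/b})$.
2. The optimal quantum memory is $\tilde O(1)$ if the motif is confluent, and $\Omega(m_\delta^{1/3})$ otherwise.

Thus qubits reduce the memory from polynomial to polylogarithmic exactly for the confluent motifs with two sources.

Every motif with at most four vertices is confluent. Indeed, if it has two sources, they partition its vertices, and some edge $f$ joins them and is reachable from both. Every sink either joins the two sources itself or shares a vertex with $f$.

**Corollary 1.** Let $H$ be a connected simple graph with at least two edges and matching number $\nu$. Consider estimating the number of copies of $H$ in one pass over an insertion-only stream, in the bounded regime. The optimal classical memory is $\tilde\Theta(m^{1-1/\nu})$. The optimal quantum memory is $\tilde O(1)$ if $\nu\le2$ and $H$ has no induced matching of two edges, and $\Omega(m^{1/3})$ otherwise.

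For example, the advantage is exponential for $C_4$, $C_5$, $K_4$, $K_5$ and the three-edge path. It is at most polynomial for $C_6$, $K_6$ and the four-edge path.

### 4.3 Impact of the predictor

On streams with $\mu=1$, $\kappa\le2$ and $T\ge m/4$, Theorem 3 with exact min-degree weights uses $\tilde O(1)$ qubits. Both resources are needed.

**Theorem 7.** On these streams, the following hold for every temporal triangle.

1. Classical algorithms need $\Omega(\sqrt{m_\delta})$ bits, even with exact min-degree weights and the ranking predictor for any $K\le m_\delta$.
2. Quantum algorithms without predictions need $\Omega(m_\delta)$ qubits.

The hard graphs are those of [6] and [7], the former padded so that the predictions reveal nothing.

## 5 Related work

**Counting with predictions.** Chen et al. [8] studied heavy-edge predictions for static triangles and four-cycles. Boldrin and Vandin [9] proposed a min-degree predictor, and [2] developed the temporal version. Bera and Seshadhri [10] count static triangles in $\tilde O(\kappa m/T)$ bits with several passes. For bounded multiplicity, Theorem 3 achieves the square of their bound in one pass. Our estimate of $W$ is the argument of Chiba and Nishizeki [11].

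**Classical subgraph counting.** Kallaugher, Kapralov and Price [12] showed that the fractional vertex cover number governs linear sketches for subgraph counting in bounded-degree graphs. By Corollary 1, the matching number plays this role for insertion-only streams. Theorem 2 is a direct extension of neighborhood sampling [13].

When all sources come first, Theorem 4 and the first bound of Theorem 5 are essentially the hidden hypermatching bounds of Verbin and Yu [14] and of Shi, Wu and Yu [15]. To handle arbitrary orders we multiply biases layer by layer, in the spirit of the streaming XOR lemma [16].

**Quantum streaming.** Interference between two stored items underlies the hidden matching separation of Gavinsky et al. [17]. Kallaugher [3] counts static triangles with $\tilde O(m^{8/5}\Delta_E^{4/5}/T^{6/5})$ qubits, where $\Delta_E$ bounds the number of triangles on an edge. His quantum estimator is already cheap when few edges intervene at the two outer nodes of a triangle. Theorem 3 keeps his split into a quantum and a classical estimator. It replaces his global threshold by predicted budgets and uses a different classical estimator.

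Kallaugher, Parekh and Voronova obtained an exponential advantage for maximum directed cut [18] and abstracted the pair sketch [4]. Our counters follow their device of shifting stacks of basis states. Further exponential separations, for other problems, appear in [19, 20]. To our knowledge, no classification of patterns by quantum streaming memory was known.

The obstacle behind Theorem 5 resembles index erasure [21], although we use no result on that problem. Passing from small mutual information to close purifications is a standard step in quantum communication complexity [22].

## 6 Conclusion

On streams of bounded temporal degree and linear count, the sources of a motif determine its classical memory. Reachability between sources and sinks determines whether polylogarithmically many qubits suffice. For triangles, the min-degree predictor extends the quantum bound to streams of low degeneracy.

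The exact quantum exponent of non-confluent motifs remains open. So does a classification, with predictions, of larger motifs on streams of low degeneracy.

## A Missing proofs

### Proof of Lemma 1

Start in the uniform superposition of the $2J$ vectors $|\text{side},\text{blank}\rangle$. A partial injection on a finite set extends to a permutation, so each step can be applied as a unitary. The state remains the uniform superposition over the $2J$ tokens.

At the end, measure the observable that swaps the two sides on complete states and vanishes on all other states. Its eigenvalues are $0$ and $\pm1$, and its expectation is $2C/2J$. ∎

### Proof of Lemma 2

*Injectivity.* Consider the step for an edge $e$ at time $t$. Its domain consists of the blanks and of all well-formed states whose sink and death timestamps are smaller than $t$. We recover the input from the output.

A token that dies now stores its old state. Blank outputs, and dead outputs with earlier timestamps, have not changed. Any other output comes from a successful match in this step if and only if one of the following holds:

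- it has an open link touched by $e$ with counter 0;
- it has a sink timestamp equal to $t$.

Indeed, a matched edge either starts a link or is a sink, while a token that only increments counters leaves every touched counter positive.

If there was no match, decrement the touched counters. If the source was matched, the input was the current blank. If another edge $j$ was matched, remove the links and record entries created by $j$. Then restore the links of this side that end at $j$. Their counters equal their gaps, and their nodes are the endpoints of $e$ with the appropriate colors. The other links were not touched.

*Every instance is counted.* Take a colorful instance with the chosen shape, and follow the token that starts at its source on one side. The counter of an open link is the number of edges seen at its node since the link started. The link therefore becomes due exactly at the instance edge where it ends.

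That edge belongs to the same side, since sides are closed under reachability. By induction, the token makes its attempts exactly at the instance edges of its side, in order, and all of them succeed. Both sides contain all sinks and compute equal prefixes, so the two tokens end with the same record.

*Nothing else is counted.* Suppose two tokens on opposite sides end with the same record. They matched the sinks to the same stream edges. If $i\in A\cap B$ is not a sink, take a link $(i,j,v)$ with gap $g$; then $j\in A\cap B$. The edge matched to $i$ is the $(g+1)$-st last edge before $e_j$ at the endpoint of $e_j$ with color $v$. By downward induction the tokens agree on $A\cap B$. They therefore define one sequence $e_1,\dots,e_k$, and the same induction shows that the record determines it.

Each link is checked by a side containing its start. Hence all edges at a vertex $v$ use one node, of color $v$, and different vertices get different nodes. Consecutive edges on a common side were matched in order. The remaining order constraints and the duration constraint follow from the bit tests and equal prefixes. So the sequence is a colorful instance with the chosen shape.

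Thus $C$ counts exactly these instances. It follows that $\mathbb E C=T/Z$ and $\mathbb E[mZX]=T$. ∎

### Proof of Theorem 1

One run has variance at most $(mZ)^2$. Average $\lceil3(mZ/\varepsilon T_0)^2\rceil$ independent runs and apply Chebyshev's inequality. ∎

### Proof of Theorem 2

Sample each edge independently with probability $p$. For a sampled edge at time $t$, store its *cone*. This consists of the edges in $[t,t+\delta]$ reached from it by chronological chains of at most $k$ edges, in which consecutive edges share a node. A cone has constant size, can be built online, and is discarded after time $t+\delta$.

If all source edges of an instance are sampled, the entire instance is in memory when its last edge arrives. Let $Y$ count these instances, so that $\mathbb E Y=p^bT$. Each instance shares an edge with $O(1)$ others, so $\operatorname{Var}Y=O(p^bT)$.

Take $p=\min\{1,(c/\varepsilon^2T_0)^{1/b}\}$ for a large constant $c$. By Chebyshev's inequality, $Y/p^b$ has the stated accuracy with probability $0.9$. By Chernoff and union bounds, with probability $0.9$ every window contains $O(pm_\delta+\log m)$ sampled edges. The algorithm aborts otherwise. ∎

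### Proof of Theorem 3

We may assume $W\le m^2$. Write an instance as $e_1=zu$, $e_2=zv$, $e_3=uv$. The directions in $M$ determine which endpoint of a stream edge plays which role. Call the instance *short* if
$$\mathrm{gap}_u(e_1,e_3)<\hat w(e_1)\quad\text{and}\quad\mathrm{gap}_v(e_2,e_3)<\hat w(e_2),$$
and *long* otherwise.

*Short instances.* A shape now consists of levels for the comparisons $t_1<t_2$ and $t_3<t_1+\delta+1$, and two numbers $a_1,a_2\in\{0,\dots,\mu-1\}$. For an instance, $a_i$ is the number of edges between the endpoints of $e_i$ that arrive strictly between $e_i$ and $e_3$. Draw one of the $\mu^2L^2$ shapes uniformly. Use $W$ blanks per side, and count the used blanks classically.

Side $A$ reads each arriving edge $e$ as a first edge $zu$. If its bit tests pass, it turns $\hat w(e)$ blanks into the states
$$(z,u,a,c,\text{prefixes}),\qquad a=0,\quad 0\le c<\hat w(e).$$
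A later edge $f$ at $u$ acts on such a token as follows.

- If $c>0$, decrement $c$. If moreover $f$ joins $z$ and $u$, increment $a$.
- If $c=0$, $a=a_1$, and $u$ has the correct role in $f$ as a third edge, the token becomes complete. Its state consists of $z$, the timestamp of $f$ and the prefixes.
- In the remaining cases the token dies.

Side $B$ does the same with second edges $zv$ and with $a_2$. It performs the bit test for $t_3$, and records that prefix, on completion.

The step for $f$ is injective. An active output whose two nodes are the endpoints of $f$ is new exactly when $a=0$, and then $c$ identifies its blank. For other active outputs, the counter updates can be undone. A newly complete token had $c=0$ and the value of $a$ given by the shape, and its forgotten node can be read from $f$.

A common complete state specifies $z$ and $e_3$, and then $a_1,a_2$ specify $e_1,e_2$. The prefixes enforce both comparisons, and the initial ranges of $c$ enforce shortness. Conversely, every short instance with this shape produces such a state. By Lemma 1, $\mu^2L^2WX$ is an unbiased estimate of the number of short instances. Averaging $O(\mu^4L^4(W/\varepsilon T_0)^2)$ runs gives error at most $\varepsilon T/3$ with probability $0.9$.

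*Long instances.* If $\mathrm{gap}_u(e_1,e_3)\ge\hat w(e_1)$, then $u$ has more than $w(e_1)$ edges within time $\delta$ of $e_1$. The minimum defining $w(e_1)$ is therefore attained at $z$, so $\mathrm{gap}_z(e_1,e_2)<\hat w(e_1)$. The same reasoning applies to $v$ and $e_2$. Every long instance thus satisfies
$$\mathrm{gap}_z(e_1,e_2)<\max\{\hat w(e_1),\hat w(e_2)\}.\tag{1}$$

Call a later edge $e_2$ at $z$ a *partner* of $e_1$ if (1) holds. Let $P(e_1)$ be the number of partners. Charging each pair to the edge attaining the maximum in (1) gives $\sum_eP(e)\le3W$.

Set $R=\lceil9\mu W/\varepsilon T_0\rceil$. Select $e_1$ with probability $\hat w(e_1)/W$, by drawing a number in $[W]$ in advance. Draw $i$ uniformly from $[R\hat w(e_1)]$, and let $e_2$ be the $i$-th partner of $e_1$. Let $Y$ be the number of long instances that begin with $e_1,e_2$, or 0 if either edge does not exist. A constant number of counters suffices to find $e_2$ and compute $Y$. We have $Y\le\mu$, and every selectable pair has probability $1/(RW)$.

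An instance can be missed only if $P(e_1)>R\hat w(e_1)$. An edge $e$ begins at most $\mu w(e)$ instances: choose the other edge at its endpoint of smaller degree, and then the remaining edge. In particular $T\le\mu W$. The number of missed instances is at most
$$\sum_{e:\,P(e)>R\hat w(e)}\mu\hat w(e)\le\frac{3\mu W}{R}\le\frac{\varepsilon T}{3}.$$

The variable $RWY$ is unbiased for the remaining long instances and has variance at most $\mu RWT$. Averaging $O(\mu^2\varepsilon^{-3}(W/T_0)^2)$ runs gives error at most $\varepsilon T/3$ with probability $0.9$. The sum of the two averages solves Problem 1.

*The bound on $W$.* Cut time into blocks of length $\delta$. Orient the edges of a block so that every out-degree is at most $\kappa$. The weight $w(e)$ is at most the degree of the tail of $e$ in this block and its two neighbors. The block's total weight is therefore at most $2\kappa$ times the number of edges in these three blocks. Summing over blocks gives $\sum_ew(e)\le6\kappa m$. ∎

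### Padding for the lower bounds

Every hard stream begins with $m_\delta$ fixed, node-disjoint instances, far apart in time. A *hard part* follows. It has at most $m_\delta$ edges, uses new nodes, and lies in one window of length $\delta=m_\delta$. Hence we may take $m=(k+1)m_\delta$, and $T\ge m/(k+1)$.

For small $\varepsilon$, an algorithm must distinguish hard parts whose counts differ by $\Omega(m_\delta)$. Whenever each edge lies in at most one instance, the ranking predictor with $K\le m_\delta$ flags just the first $K$ edges, and gives no information.

In the next two proofs, $N=\lfloor m_\delta/2k\rfloor$. The hard part consists of $k$ consecutive *layers*, one for each motif edge.

### Proof of Theorem 4

Let $s_1<\dots<s_b$ be the sources. For each $a\in[b]$, create $2N$ disjoint candidate edges. Draw a uniform string $x^a\in\{0,1\}^{2N}$ and a uniform injection $h_a:[N]\to[2N]$. Copy $j\in[N]$ of the motif maps $s_a$ to candidate $h_a(j)$, and maps the remaining vertices to fixed private nodes.

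- Layer $s_a$ contains the candidates $i$ with $x^a_i=1$.
- Layer $k$ contains the last edge of copy $j$ if and only if $y_j=1$.
- Every other layer contains the corresponding edge of every copy.

Let $\pi_j=1$ if copy $j$ misses an even number of source edges, and $\pi_j=0$ otherwise. In one distribution $y=\pi$. In the other, $y$ is uniform and independent.

Components have at most $k$ edges, so the instances are exactly the complete copies. Copies are complete independently, with probability $2^{-b}$ in the first distribution and $2^{-b-1}$ in the second. The algorithm therefore distinguishes the two with constant advantage. Fix its coins so that it still does.

Let $\sigma$ be its state before layer $k$. Its output is a function of $(\sigma,h,y)$. Since $\pi$ is uniform, the relative entropy between the two laws of this triple is $I(\pi;\sigma,h)$. By Pinsker's inequality, this is $\Omega(1)$.

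Let $\Sigma$ list the states at all layer boundaries up to $\sigma$. Let $O_j$ consist of the source bits of the copies other than $j$. By the chain rule and the independence of the $\pi_j$,
$$I(\pi;\sigma,h)\le\sum_jI(\pi_j;\Sigma,h,O_j).$$

Given $(\Sigma,h,O_j)$, the string $x^a$ is constrained only by $O_j$ and by the states before and after layer $s_a$. The strings are thus conditionally independent. Let $\beta_a$ be the conditional mean of $(-1)^{x^a_{h_a(j)}}$. A bit with bias $\beta$ has entropy at least $1-\beta^2$, so the $j$-th term is at most $\mathbb E\prod_a\beta_a^2$.

Reveal the indices and bits of the other copies, and then $x^1,h_1(j),x^2,h_2(j),\dots$ in this order. Just before $x^a$ is revealed, the values $\beta_1,\dots,\beta_{a-1}$ are determined. So is the state entering layer $s_a$, since no earlier edge touches this source or a later one.

At that point the $N+1$ remaining bits of $x^a$ are uniform, and $h_a(j)$ is an independent uniform position among them. The state after the layer carries at most $S$ bits of information about them. By superadditivity and Pinsker's inequality, the conditional expectation of $\beta_a^2$ is at most $2S/N$.

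Hence $N(2S/N)^b=\Omega(1)$, which is the claim. ∎

### Proof of Theorem 5

We use these standard facts [23], with natural logarithms.

- Channels and partial traces do not increase the trace norm.
- Let $Y=(Y_i)$ have independent classical coordinates, let $Q$ have $S$ qubits, and let $Q'$ be independent of $Y$. Then $\sum_iI(Y_i;QQ')\le I(Y;QQ')\le2S$.
- The relative entropy $D$ is convex. It satisfies $\|\rho-\sigma\|_1^2\le2D(\rho\|\sigma)$ and $2-2\|\sqrt\rho\sqrt\sigma\|_1\le D(\rho\|\sigma)$.
- (Uhlmann.) Given purifications of $\rho$ and $\sigma$, applying a suitable unitary to the purifying system of one makes their inner product $\|\sqrt\rho\sqrt\sigma\|_1$.

Put $p=2S/N$. We may assume $1/N\le p\le1$.

*The distribution.* Give each motif vertex its own set of $N^3$ nodes. A *naming* $\xi$ maps each vertex to an independent uniform node of its set. Write $e_l(\xi)$ for the image of edge $l$.

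Layer $l$ has $2N$ slots with fixed timestamps. Each slot initially holds a *decoy*, which is $e_l(\xi)$ for a fresh naming $\xi$.

We perform $N$ *plantings*. A planting draws a naming $\xi$ and a set $P\subseteq[k]$, and reserves a uniformly random unreserved slot in every layer. For each $l\in P$, it overwrites its slot in layer $l$ with $e_l(\xi)$. In an *even* planting, $P$ is uniform subject to $k-|P|$ being even. *Odd* plantings are defined likewise.

With probability $1-O(1/N)$, no two namings share a node. Then components have at most $k$ edges, and the instances are the plantings with $P=[k]$. Odd plantings give none, while $N$ even plantings give $\Omega(N)$ with high probability. So the algorithm distinguishes these two cases with constant advantage.

*One hybrid step.* Change the plantings from odd to even one at a time. For one step, fix the slots reserved by the other plantings, together with their contents. Each layer has $N+1$ remaining slots. Let $\Lambda_{l,Y}$ be the channel applied by layer $l$ when these slots contain $Y=(Y_1,\dots,Y_{N+1})$. For independent decoys $Y$ and a uniform index $i$, define
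$$\Phi_l=\mathbb E\,\Lambda_{l,Y},\qquad\Phi_{l,e}=\mathbb E[\Lambda_{l,Y}\mid Y_i=e],\qquad\Gamma_l=\Phi_{l,e_l(\xi)}-\Phi_l.$$

Let $\rho_0$ be the state after the padding. Expanding the product below shows that the final states for an even and an odd planting differ by $2^{1-k}G$, where
$$G=\mathbb E_\xi\,\Gamma_k\cdots\Gamma_1(\rho_0).$$
We prove that $\|G\|_1=O(p^{b/2})$ always, and that $\|G\|_1=O(p^{3/2})$ for non-confluent motifs with $b=2$. Since the $N$ steps add up to a constant, both claims follow.

*Sources.* Let $\omega$ be any state of the memory and a reference system. By the second fact and convexity,
$$\mathbb E_e\,D\big(\Phi_{l,e}(\omega)\,\|\,\Phi_l(\omega)\big)\le p.\tag{2}$$
Split a Hermitian operator $X$ into its positive and negative parts, and apply the third fact. This gives
$$\mathbb E_e\|(\Phi_{l,e}-\Phi_l)(X)\|_1\le\sqrt{2p}\,\|X\|_1.\tag{3}$$

If $l$ is a source, $e_l(\xi)$ is independent of the earlier edges of the planting, so (3) applies at that layer. Every other $\Gamma_l$ at most doubles the trace norm. Hence $\|G\|_1=O(p^{b/2})$.

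*Expanding the state.* For $F\subseteq[k]$, let $b(F)$ be the number of edges of $F$ that share no vertex with an earlier edge of $F$. Purify $\rho_0$. For each layer, take isometric dilations $V_l$ of $\Phi_l$ and $V_{l,e}$ of $\Phi_{l,e}$, with a common fresh environment. Put $U_{l,e}=V_{l,e}-V_l$.

For $F\subseteq[l]$, define a vector $\Psi^l_F$ by running the first $l$ layers on the purification of $\rho_0$. In layer $j$, apply $U_{j,e_j(\xi)}$ if $j\in F$, and $V_j$ otherwise. This vector depends only on the names of the vertices of $F$. We claim that the dilations can be chosen so that, for all $l$ and $F$,
$$\mathbb E_\xi\|\Psi_F^l\|^2=O(p^{b(F)}).\tag{4}$$

We choose them layer by layer. For $F\subseteq[l-1]$, let
$$\omega_F=\mathbb E_\xi\operatorname{tr}_{\rm env}|\Psi_F^{l-1}\rangle\langle\Psi_F^{l-1}|.$$
Let $\omega$ be the average of the normalized nonzero $\omega_F$, so that $\omega_F\preceq2^k\operatorname{tr}(\omega_F)\,\omega$. Apply (2) to a purification of $\omega$. By the last two facts, we can compose each $V_{l,e}$ with a unitary on its environment so that
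$$\mathbb E_e\operatorname{tr}(U_{l,e}^*U_{l,e}\,\omega)\le p.$$

If $l$ shares no vertex with $F$, then $e_l(\xi)$ is independent of $\Psi_F^{l-1}$. Adding $l$ to $F$ then multiplies the expected squared norm by at most $2^kp$. Otherwise it multiplies it by at most 4, since $\|U_{l,e}\|\le2$. Omitting $l$ preserves the norm. This proves (4).

*The missed sink.* Now let $b=2$, and let $\tau$ be a sink that is not reachable from the source $s$. The other source precedes $\tau$. Let $b'$ be the number of sources before $\tau$, so $b'=2$ if $s<\tau$ and $b'=1$ otherwise.

Write $c=e_\tau(\xi)$ for the names of the endpoints of $\tau$, and $\xi'$ for the remaining names. Put $\Psi_F=\Psi_F^{\tau-1}$. Each $\Gamma_l$ maps $X$ to the partial trace of $UXV^*+VXU^*+UXU^*$, where $U=U_{l,e_l(\xi)}$ and $V=V_l$. Therefore
$$X(c):=\Gamma_{\tau-1}\cdots\Gamma_1(\rho_0)=\sum_{F\cup F'=[\tau-1]}\operatorname{tr}_{\rm env}|\Psi_F\rangle\langle\Psi_{F'}|.\tag{5}$$

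Since $\tau$ is a sink, the later layers do not depend on $c$. We may thus average over $c$ immediately after layer $\tau$. By the definition of $\Phi_{\tau,c}$,
$$\Xi:=\mathbb E_c\,\Gamma_\tau(X(c))=\mathbb E_Y\,\Lambda_{\tau,Y}\Big(\frac1{N+1}\sum_iX(Y_i)-\mathbb E_cX(c)\Big).\tag{6}$$
We bound the contribution of each term of (5) to $\mathbb E_{\xi'}\|\Xi\|_1$.

*Case 1: one of the two sets, say $F'$, has no edge sharing a vertex with $\tau$.* Then $\Psi_{F'}$ does not depend on $c$, so the averaging in (6) acts only on $\Psi_F$. Since the $Y_i$ are independent,
$$\mathbb E_Y\Big\|\frac1{N+1}\sum_i\Psi_F(Y_i)-\mathbb E_c\Psi_F(c)\Big\|^2\le\frac{\mathbb E_c\|\Psi_F\|^2}{N}.$$
Each of the $b'$ sources lies in $F$ or $F'$, so $b(F)+b(F')\ge b'$. By Cauchy–Schwarz and (4), the contribution is $O(N^{-1/2}p^{b'/2})=O(p^{(b'+1)/2})$.

*Case 2: both sets have an edge sharing a vertex with $\tau$.* Such an edge is not reachable from $s$, since otherwise $\tau$ would be. Consider the first edge of $F$ that is not reachable from $s$. All earlier edges of $F$ are reachable from $s$, so it shares no vertex with them, and it is counted by $b(F)$. The same holds for $F'$.

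If $s<\tau$, then $s$ is counted as well in one of the two sets. Thus $b(F)+b(F')\ge b'+1$. By Cauchy–Schwarz and (4), the contribution is again $O(p^{(b'+1)/2})$.

Hence $\mathbb E_{\xi'}\|\Xi\|_1=O(p^{(b'+1)/2})$. Finally, $G=\mathbb E_{\xi'}\Gamma_k\cdots\Gamma_{\tau+1}(\Xi)$, and $\Xi$ is Hermitian. If $b'=1$, inequality (3) gives one more factor $\sqrt{2p}$ at layer $s$. For either value of $b'$, we obtain $\|G\|_1=O(p^{3/2})$. ∎

### Proof of Corollary 1

Use stream positions as timestamps, orient the edges arbitrarily, and take $\delta=m$. Each copy of $H$ is an instance of exactly one motif, up to isomorphism, with underlying graph $H$. There are constantly many such motifs, so we can add their estimates after reducing the errors and failure probabilities by constant factors.

Conversely, in the hard streams for such a motif, the copies of $H$ are exactly the instances. So Theorems 4 and 5 apply to $H$ for every ordering of its edges.

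The sources of an ordering form a matching, and any matching can be placed first. The largest value of $b$ is therefore $\nu$.

Suppose $H$ has no induced matching of two edges. Then a source and a sink either share a vertex or are joined by an edge, which comes between them in time. In both cases the sink is reachable from the source.

Suppose instead that $\{\tau,s\}$ is an induced matching. Put the other edges touching $\tau$ first, then $\tau$, then $s$, then the rest. Now $\tau$ is a sink that precedes the source $s$, so the ordering is not confluent. ∎

### Proof of Theorem 7

All edges below are directed as $M$ requires.

(1) Let $N=\lfloor m_\delta/10\rfloor$. Take a node $z$ with two fixed pendant edges, and nodes $u_i,v_i$ for $i\in[2N]$. Draw $x^1,x^2,h_1,h_2,y$ as in the proof of Theorem 4 with $b=2$.

The first layer joins each $u_i$ to $z$ if $x^1_i=1$, and to a new pendant node otherwise. The second layer does the same for $v_i$ and $x^2$. The third contains $u_{h_1(j)}v_{h_2(j)}$ whenever $y_j=1$. Finally, every $u_i$ and $v_i$ that received no edge in the third layer gets a pendant edge.

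All $u_i$ and $v_i$ have degree two, so $\kappa\le2$ and each edge lies in at most one triangle. Pendant edges have weight 1 and all other edges have weight 2. The predictions therefore carry no information.

The first two layers are functions of $x^1$ and $x^2$, and the rest of the stream is a function of $(h,y)$. The count has the same distribution as before. The proof of Theorem 4 applies and gives $S=\Omega(\sqrt N)$.

(2) Let $N=\lfloor m_\delta/3\rfloor$. Given $x\in\{0,1\}^N$, insert the disjoint edges $z_iu_i$ with $x_i=1$. Given an index $i$, continue with the edges $z_iv_j$ and then the edges $u_iv_j$, for $N$ new nodes $v_j$. This graph has degeneracy at most two and contains $Nx_i$ instances.

The state after the first phase thus allows any chosen bit of $x$ to be recovered with probability $2/3$. By Nayak's bound [24], such a state has at least $(1-H_2(2/3))N$ qubits, where $H_2$ is the binary entropy. ∎
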